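\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\rec}{\mathrm{Rec}}
\newcommand{\past}{\mathrm{past}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rej}{\mathcal{R}}
\newcommand{\wt}[1]{\lvert #1\rvert_\delta}

\title{Online false discovery rate control\\ when anomalies corrupt the forecast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online anomaly detectors score each observation against a forecast computed from earlier observations.
Those observations include the anomalies, so normal points can receive invalid $p$-values, and existing false discovery rate (FDR) guarantees do not apply.
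We study this problem when anomalies take arbitrary values and only their frequency is bounded.
We give a randomized rule that controls the FDR at every time, with or without memory decay, under arbitrary serial dependence.
It raises alarms immediately and audits them a few steps later, without labels.
We also prove a matching impossibility theorem.
For nondegenerate models with a finite context, the two results determine which anomalies a valid rule can find, up to logarithmic factors in the likelihood ratio.
For stationary Gaussian series they give the exact critical amplitude in terms of prediction and interpolation errors.
This amplitude can be out of reach for every \textsc{lord}-type rule applied to valid $p$-values.
\end{abstract}

\section{Introduction}

Monitoring systems for servers, machines or patients must decide, as each measurement arrives, whether to raise an alarm.
Labels are rarely available, and operators want to know that most alarms are real.
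Rebjock, Kurt, Januschowski and Callot~\cite{rebjock} proposed to obtain this assurance in two steps.
A probabilistic forecaster turns each observation into a $p$-value, and an online FDR rule chooses the rejection thresholds.
They showed how to keep the thresholds away from zero when anomalies are rare, and they left the coupling with the forecaster to future work.

That coupling has a basic difficulty.
The forecaster reads the same stream that is being tested.
Once an anomaly enters its context, the following forecasts are wrong and normal observations look surprising.
The resulting false alarms can outnumber the true ones, however rare the anomalies are.
One can avoid this by ignoring the context, but then one misses every anomaly that is unusual only relative to its neighbors.
We ask which anomalies can be found in real time with a guarantee on the FDR.

Our first contribution is a rule that controls the FDR in finite samples whatever values the anomalies take (Theorem~\ref{thm:valid}).
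It trusts the forecast when it raises an alarm.
A few steps later it checks whether the point still looks anomalous once any plausible set of its neighbors is erased.
Only alarms that pass this audit earn the right to further alarms.

Our main contribution is to show that this rule reaches the statistical limit of the problem (Theorems~\ref{thm:power} and~\ref{thm:lower}).
Suppose that anomalies occur at rate $\pi$, and that a set $S$ of times is known to be entirely anomalous with probability at most $\eps(S)$.
Up to logarithmic factors, the anomalies can be found exactly when their likelihood ratio exceeds
\begin{enumerate}[label=(\roman*),nosep]
\item $1/\pi$ given the past, and
\item $\eps(S)/\pi$ given the past \emph{and the future} with the neighbors in $S$ erased, for every $S$.
\end{enumerate}
The future appears in (ii) although every decision is immediate and final.
For a Gaussian series with $\eps(S)=\pi^{|S|/\kappa}$, the critical height of a spike is $\sqrt{2r^*\log(1/\pi)}$, where
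\begin{equation}\label{eq:rstar}
r^*=\max\Big\{\sigma^2,\ \sup_{0\le k<\kappa}\Big(1-\frac k\kappa\Big)\tau_k^2\Big\}.
\end{equation}
Here $\sigma^2$ is the one-step prediction variance and $\tau_k^2$ is the largest interpolation variance with $k$ other values missing (Theorem~\ref{thm:gauss}).

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:background} discusses earlier work.
Section~\ref{sec:rule} presents the rule, Section~\ref{sec:optimal} establishes its optimality, and Section~\ref{sec:gauss} treats Gaussian series.
Section~\ref{sec:conclusion} lists limitations.
All proofs are in the appendix.

\section{Problem Formalization: Anomalies that enter the context}\label{sec:problem}

\paragraph{Contaminated streams.}
The clean series $X=(X_t)_{t\in\Z}$ takes values in a standard Borel space and has law $P$.
We observe a stream $Z=(Z_t)_{t\in\Z}$ that agrees with $X$ outside a random set $A$ of anomalous times.
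The null hypothesis $H_t$ is that $t\notin A$.
Nothing is assumed about the values $Z_t$ for $t\in A$; they may depend on all of $X$.

Rarity is expressed by a \emph{budget} $\eps$, which maps finite subsets of $\Z$ to $(0,1]$.
It is translation invariant and non-increasing under inclusion, with $\eps(\emptyset)=1$ and $\eps(S\cup S')\ge\eps(S)\eps(S')$.
A stream is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\Prob\{S\subset A\mid X\}\le\eps(S)\quad\text{almost surely, for every finite }S\subset\Z .
\end{equation}
The budget $\eps(S)=\epsilon^{|S|}$ covers anomalies placed independently at any rate up to $\epsilon$; a condition of this form is called local stochastic noise in quantum error correction~\cite{gottesman}.
To allow bursts of length $j$, replace $|S|$ by the number of intervals of length $j$ needed to cover $S$.
The budget $\eps\equiv1$ assumes nothing.

\paragraph{Deriving e-values.}
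Fix $d\ge0$ and let $N=\{-d,\dots,d\}\setminus\{0\}$.
For each $D\subset N$ we take a score $e_t^D\in[0,\infty]$ computed from $Z_t$ and $(Z_{t+j})_{j\in D}$.
Write $e_t^D(X)$ for the same score computed on the clean series.
We require only that it be an e-value there~\cite{vovk}:
\begin{equation}\label{eq:evalue}
\E\,e_t^D(X)\le1 .
\end{equation}
A likelihood ratio qualifies.
So does
\begin{equation}\label{eq:calibrator}
e_t^D=\frac{2}{p\,(2-\log p)^2},
\end{equation}
where $p$ is the $p$-value of $Z_t$ under the model's conditional law given the values at $t+D$.
As in~\cite{rebjock}, the time series model is taken as given.

\paragraph{False discovery rate control.}
An online rule chooses $R_t\in\{0,1\}$, for $t\ge1$, from $(Z_s)_{s\le t}$ and a random seed that is independent of $(X,Z,A)$.
Let $\rej=\{t:R_t=1\}$.
Given a time $T$ and a decay factor $\delta\in(0,1]$, define the discounted size of a set, the effective memory, and the decaying memory FDR~\cite{ramdas,rebjock} by
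\[
\wt B=\sum_{t=1}^T\delta^{T-t}\one\{t\in B\},\qquad
n=\sum_{t=1}^T\delta^{T-t},\qquad
\fdr_\delta(T)=\E\Big[\frac{\wt{\rej\setminus A}}{\wt\rej\vee1}\Big].
\]
For $\delta=1$ this is the ordinary FDR~\cite{bh} and $n=T$.
Given $\alpha\in(0,1)$, a rule is \emph{valid} if $\fdr_\delta(T)\le\alpha$ for every admissible stream.

\section{Background: Online FDR control and outliers in time series}\label{sec:background}

\paragraph{Rules for valid $p$-values and e-values.}
Online FDR control grew out of $\alpha$-investing~\cite{foster} and \textsc{lord}~\cite{javanmard}.
Memory decay was introduced in~\cite{ramdas} and local dependence was treated in~\cite{zrnic}.
Rebjock et al.\ combined the two; see also~\cite{kronert}.
Rules based on e-values now handle arbitrary dependence~\cite{wang,elond,xfr}, and versions with memory decay exist for conditionally valid e-values~\cite{egai}.
Randomization has been used to round e-values~\cite{rounding,elond} and to counter the depletion of thresholds~\cite{hao}.
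Lu et al.~\cite{lu} refund wealth when true labels are revealed later.
All of these rules start from a statistic that is valid under $H_t$ when the decision is made.

\paragraph{Outliers in time series.}
The additive outlier model is due to Fox~\cite{fox}, and the replacement model used here to Martin and Yohai~\cite{martin}.
It has long been known that an outlier spreads into neighboring residuals.
Remedies include iterative removal~\cite{chang}, leave-$k$-out diagnostics~\cite{bruce}, and replacing flagged inputs by forecasts~\cite{drpad}.
To our knowledge none has a finite-sample FDR guarantee under arbitrary contamination.
Sharp boundaries are known for online testing with independent noise~\cite{chen}.
The interpolation variance governs the detection of sparse mean shifts in correlated noise~\cite{hall}.

\paragraph{Limitations of the two-step approach.}
Consider the autoregression
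\begin{equation}\label{eq:ar2}
X_t=1.8X_{t-1}-0.81X_{t-2}+\xi_t,\qquad \xi_t\ \text{i.i.d.}\ \mathcal N(0,1),
\end{equation}
and a forecaster that knows it exactly.
A spike of height $b$ at time $t$ shifts the residuals at times $t,t+1,t+2$ by $b$, $-1.8b$ and $0.81b$.
This causes two problems.
\begin{enumerate}[label=P.\arabic*]
\item If $b$ is large, a rule whose thresholds are bounded away from zero rejects all three points. Two of the three alarms are false, whatever $\alpha$ is.
\item If $b$ is moderate, the spike goes unnoticed and its larger echo is flagged. Removing flagged points from the context then removes the wrong point.
\end{enumerate}
One could enlarge the $p$-values until they are valid for all admissible streams.
Proposition~\ref{prop:twostep} shows that this can lose power unnecessarily.

\section{Circumventing contamination}\label{sec:rule}

\paragraph{Forecast and audit.}
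We attach two scores to time $t$:
\[
F_t=e_t^{\{-d,\dots,-1\}},\qquad
E_t=4^{-d}\min_{S\subset N}\frac{e_t^{N\setminus S}}{\eps(S)} .
\]
The forecast score $F_t$ is available at once, but contamination can invalidate it.
The audit score $E_t$ is available at time $t+d$.
It considers each set $S$ of neighbors that could be to blame, and weighs the remaining evidence against the plausibility of $S$.

\paragraph{Audited investing.}
Let $a=\alpha/6$, $m=1/(1-\delta)$, and
\[
\gamma_t=\frac1{4t\log^2(et)}+\frac1{6m\log(em)},
\]
where the second term is zero if $\delta=1$.
The rule keeps one account for each level $M\in\{2,4,8,\dots\}$, with initial wealth $W_1^M=a\gamma_1/M$.
At time $t$ it proceeds as follows.
\begin{enumerate}
\item Account $M$ \emph{proposes} $t$ if $F_t\ge M$ and $F_s<M$ for $t-d\le s<t$.
It then bids $b_t^M=x_t^MW_t^M$, where $x_t^M=\min\{1/2,\gamma_tM\}$.
Otherwise $b_t^M=0$.
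\item The \emph{stakes} are $g_t^M=b_t^M/\max\{1,\sum_{M'}b_t^{M'}\}$.
The rule rejects $H_t$ with probability $g_t=\sum_Mg_t^M$, using a fresh coin.
\item A stake earns interest if the audit confirms it, and is forfeited otherwise:
\begin{equation}\label{eq:wealth}
W_{t+1}^M=\delta\big(W_t^M+a\,g_t^M\one\{E_t\ge M\}-g_t^M\one\{E_t<M\}\big)+\frac{a\gamma_{t+1}}M .
\end{equation}
\end{enumerate}
Although \eqref{eq:wealth} involves $E_t$, the rule is online.
The value $W_t^M$ is needed only when $M$ proposes $t$.
In that case $M$ staked nothing during the previous $d$ steps, so all its earlier stakes have been audited.
The wealth mechanism descends from~\cite{foster}, and the use of e-values and coins from~\cite{elond,rounding}.

\begin{theorem}\label{thm:valid}
For any law $P$, any scores satisfying \eqref{eq:evalue}, any $\delta\in(0,1]$ and any admissible stream, audited investing satisfies $\fdr_\delta(T)\le\alpha$ for all $T\ge1$.
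\end{theorem}

The proof is in Appendix~\ref{app:valid}.
It uses no stationarity or mixing, and it bounds the FDR itself and not a ratio of expectations.

\paragraph{Recovery from any history.}
Confirmed stakes multiply the wealth, so an account that has been drained recovers quickly.
The next statement holds for every sequence of observations.

\begin{proposition}\label{prop:recovery}
Fix $M$ and $1\le t_0\le T$.
Call a time $t\in[t_0,T]$ proposed by $M$ \emph{lost} if $E_t<M$, and \emph{missed} if $E_t\ge M$ but $g_t<1$.
Then
\[
\frac a2\sum_{t\ \mathrm{missed}}x_t^M\le2\sum_{t\ \mathrm{lost}}x_t^M+(T-t_0+1)\log\frac1\delta+\log\frac{2Mn}{\gamma_{t_0}} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:power}.

\section{Optimal recall}\label{sec:optimal}

\paragraph{Planted anomalies.}
From now on $P$ is stationary.
We measure power on the \emph{planted} stream: each $t\ge1$ is anomalous independently with probability $\pi$, and then $Z_t$ is drawn from a kernel $K(X_t,\cdot)$.
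This covers additive spikes, rescalings and replacements.
The recall of a rule on this stream is
\[
\rec=\frac{\E\wt{\rej\cap A}}{n\pi}.
\]
We keep $P$, $\alpha$ and $d$ fixed.
We write $\lambda=\log n$ and let $(\delta,T,\pi,K,\eps)$ vary along any sequence with
\begin{equation}\label{eq:regime}
n\to\infty,\qquad\pi\to0,\qquad n\pi/\lambda\to\infty,\qquad\pi\le\eps(\{0\})/2 .
\end{equation}
The last condition makes the planted stream admissible.
When $\delta<1$, the time $T$ may be arbitrarily large compared with $n$.
Let $Q$ be the law of the series with a single planted anomaly, at time $0$.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:regime}.
If
\[
Q\Big\{F_0\ge\frac{\lambda^4}\pi\ \text{ and }\ e_0^{N\setminus S}\ge\frac{\lambda^4\eps(S)}\pi\text{ for all }S\subset N\Big\}\to1,
\]
then audited investing has $\rec\to1$.
\end{theorem}

The proof is in Appendix~\ref{app:power}.
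The rule is not told $\pi$.

\paragraph{A matching impossibility theorem.}
For $D\subset\Z\setminus\{0\}$, let $\Lambda_D$ be the likelihood ratio of $Q$ to $P$ on the coordinates $D\cup\{0\}$, equal to $+\infty$ on the singular part.
Write $\past=\{-1,-2,\dots\}$ and $S^c=\Z\setminus(S\cup\{0\})$.

Call $P$ \emph{nondegenerate} if, for every finite nonempty $S\not\ni0$, the maximal correlation between $X_0$ and $X_S$ given $X_{S^c}$ is almost surely less than one.
It suffices that their conditional joint law have a positive, square-integrable density with respect to the product of its marginals.
Indeed, square integrability implies that the maximal correlation is attained~\cite{renyi}, and positivity then excludes the value one.
Gaussian series with spectral density bounded away from $0$ and $\infty$ are nondegenerate for this reason.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and let $P$ be nondegenerate.
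Every sequence of valid online rules, even rules that know $\pi$ and $K$, satisfies
\begin{align}
\rec&\le\alpha+Q\Big\{\Lambda_{\past}>\frac{\lambda^{-4}}\pi\Big\}+o(1),\label{eq:lower1}\\
\rec&\le2\alpha+Q\Big\{\Lambda_{S^c}>\frac{\lambda^{-4}\eps(S)}\pi\Big\}+o(1)\quad\text{for each fixed finite }S\not\ni0.\label{eq:lower2}
\end{align}
Bound \eqref{eq:lower2} also holds for rules that postpone all decisions until time $T$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
As is usual in robust testing~\cite{huber}, it exhibits two explanations of the same data.
The second explanation alters the neighbors of some normal points so that those points look like planted anomalies.
This step alone could be detected, since it uses up normal points of a particular kind and a long stream reveals the shortage.
We replenish them by two further kinds of alteration, chosen so that the budget is respected.
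The result is an admissible stream whose law is within $O(n^{-2})$ of the planted law in total variation.
In it, nearly all the apparent anomalies with small $\Lambda_{S^c}$ are normal points.

\paragraph{Forecasters with a finite context.}
For Markov models the two theorems differ only in the power of $\lambda$.

\begin{corollary}\label{cor:markov}
Assume \eqref{eq:regime}.
Let $P$ be nondegenerate and Markov of order $L$, and suppose that $\sup_{|S|>k}\eps(S)=o(\pi/\lambda^4)$ for some fixed $k$.
Take $d=(k+1)L$ and set
\[
V(c)=Q\Big\{\Lambda_\past\ge\frac{\lambda^c}\pi\ \text{ and }\ \Lambda_{S^c}\ge\frac{\lambda^c\eps(S)}\pi\text{ for all }S\subset N\text{ with }|S|\le k\Big\}.
\]
If $V(4)\to1$, then for every $\alpha$ audited investing with scores $e^D=\Lambda_D$ is valid and has $\rec\to1$.
Conversely, if for every $\alpha$ some sequence of valid online rules has $\rec\to1$, then $V(-4)\to1$.
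\end{corollary}

\paragraph{The cost of valid $p$-values.}
A two-step method must account for contamination at decision time.
It therefore faces the analogue of \eqref{eq:lower2} without the future.

\begin{proposition}\label{prop:twostep}
Assume \eqref{eq:regime}.
Let $p_t$ be computed from $(Z_s)_{s\le t}$ and the seed, with $\Prob\{t\notin A,\ p_t\le u\}\le u$ for all $u$ and all admissible streams.
Let $R_t=\one\{p_t\le\alpha_t\}$, where $\alpha_t$ is computed from $(Z_s)_{s<t}$ and the seed, and
\begin{equation}\label{eq:lordtype}
\sum_{t=1}^T\delta^{T-t}\alpha_t\le C(\wt\rej+1)
\end{equation}
for a constant $C$.
If the rule is valid, then for each fixed finite $S\subset\past$,
\[
\rec\le\alpha+Q\Big\{\Lambda_{\past\setminus S}>\frac{\lambda^{-4}\eps(S)}\pi\Big\}+o(1).
\]
\end{proposition}

Condition \eqref{eq:lordtype} is what we mean by a \textsc{lord}-type rule.
It holds for \textsc{lord} and for its memory decay version in~\cite{rebjock}.
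Corollary~\ref{cor:markov} and Proposition~\ref{prop:twostep} are proved in Appendix~\ref{app:cor}.

\section{Gaussian time series}\label{sec:gauss}

\subsection{The critical amplitude}

Let $X$ be a real stationary Gaussian series whose spectral density is bounded away from $0$ and $\infty$.
Put
\[
v(D)=\Var(X_0\mid X_D),\qquad\sigma^2=v(\past),\qquad\tau_k^2=\sup_{|S|\le k}v(S^c).
\]
Planted anomalies add $b\ge0$ to the clean value.
Let $\pi=n^{-\beta}$ with $\beta\in(0,1)$ fixed.
Let $\eps(S)=\pi^{|S|/\kappa}$ with $\kappa\in(1,\infty]$ fixed, so that the user's bound on the anomaly rate is $\pi^{1/\kappa}$.
Define $r^*$ by \eqref{eq:rstar}, and let $b^*=\sqrt{2r^*\log(1/\pi)}$.

\begin{theorem}\label{thm:gauss}
Let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\liminf b/b^*>1$, then for every large enough $d$, audited investing with the scores \eqref{eq:calibrator} computed from two-sided $p$-values has $\rec\to1$.
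\item If $\limsup b/b^*<1$, then every sequence of valid online rules has $\rec\le2\alpha+o(1)$.
\end{enumerate}
If $X$ is an autoregression of order $L$ and $\kappa<\infty$, then (i) holds with $d=\lceil\kappa\rceil L$ as soon as $b-b^*\to+\infty$, and (ii) holds as soon as $b-b^*\to-\infty$.
If $\kappa=\infty$, then $r^*=\Var(X_0)$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}.
The term $\sigma^2$ would be needed even with a clean context, so contamination costs nothing when this term attains the maximum in \eqref{eq:rstar}.
At the other extreme, without a bound on the anomaly rate, the critical amplitude is that of a test that ignores the context.

\subsection{A worked example}

For the series \eqref{eq:ar2} we have $\sigma^2=1$ and $\Var(X_0)=1.81/0.19^3\approx264$.
Its precision matrix has entries $4.8961$, $-3.258$ and $0.81$ at lags $0$, $1$ and $2$.
Hence $\tau_1^2=(4.8961-3.258^2/4.8961)^{-1}\approx0.37$.
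Also $v(\past\setminus\{-1\})=1+1.8^2=4.24$.

Take $\kappa=2$, as when the true rate is $10^{-4}$ and the user knows only that it is below $1\%$.
Writing $b^2=2r\log(1/\pi)$, the asymptotic requirements for full recall with $\alpha<1/2$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Method & Critical value of $r$\\
\hline
Audited investing (optimal) & $1$\\
Any valid $p$-values with a \textsc{lord}-type rule & at least $2.12$\\
Best rule without a bound on the anomaly rate & about $264$\\
\hline
\end{tabular}
\end{center}
The middle row follows from Proposition~\ref{prop:twostep} with $S=\{-1\}$ and from \eqref{eq:gausslow} below.

\section{Conclusion, Limitations, and Future Work}\label{sec:conclusion}

Forecast-based detectors can be given an exact FDR guarantee even though they read their own anomalies.
Auditing past alarms achieves this with asymptotically optimal sensitivity, whereas first computing valid $p$-values and then thresholding them may not.

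The results have limitations.
The scores must satisfy \eqref{eq:evalue}, and we do not study how to learn the clean model from a contaminated stream.
The stream may not react to the rule's coins.
The factor $6$ in $a$ and the powers of $\lambda$ are not optimized, the audit involves $4^d$ scores, and we report no numerical experiments.
Validity covers bursts, but optimality is proved only for independently planted anomalies.
Finally, the impossibility theorem uses anomalous values that depend on the whole clean series.
The boundary may be lower when they can depend only on its past.

\appendix
\section{Omitted proofs}

Throughout, $w_t=\delta^{T-t}$.
Since $\delta\le e^{-1/m}$ and $n=m(1-\delta^T)$ when $\delta<1$, we have
\begin{equation}\label{eq:memory}
n\le\min\{T,m\}\le2n .
\end{equation}
For $y\ge2$ it follows that
\begin{equation}\label{eq:old}
\sum_{1\le t<T-yn}w_t\le ne^{-y/2}.
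\end{equation}
Indeed, the sum is at most $\delta^{yn}n$, and if it is nonempty then $T>2n$, so that $m\le2n$.

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\paragraph{The audit is valid.}
If $t\notin A$ and $A\cap(t+N)=t+S$, then $e_t^{N\setminus S}=e_t^{N\setminus S}(X)$.
Therefore
\[
E_t\one\{t\notin A\}\le4^{-d}\sum_{S\subset N}\frac{\one\{t+S\subset A\}}{\eps(S)}\,e_t^{N\setminus S}(X).
\]
The sum has $4^d$ terms.
Conditioning on $X$ and using \eqref{eq:admissible} and \eqref{eq:evalue} gives
\begin{equation}\label{eq:audit}
\E\big[E_t\one\{t\notin A\}\big]\le1 .
\end{equation}

\paragraph{The sequence $\gamma_t$.}
We have $\sum_{t\ge1}1/(t\log^2(et))\le2$.
For $\delta<1$, splitting the sum at $j=\lceil m\log2m\rceil$ gives
$\sum_{j\ge0}\min\{1,2m\delta^j\}\le m\log(2m)+1+m\le3m\log(em)$.
Thus, for all $\delta$ and $T$,
\begin{equation}\label{eq:gamma}
\sum_{t=1}^Tw_t\gamma_t\le\sum_{t=1}^T\gamma_t\min\{1,2mw_t\}\le1 .
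\end{equation}

\paragraph{Stakes on normal points.}
Split $g_t=g_t^++g_t^-$, where $g_t^+=\sum_Mg_t^M\one\{E_t\ge M\}$ is the confirmed part.
Let $G_t=\sum_{s\le t}\delta^{t-s}g_s$ and $W_t=\sum_MW_t^M$.
As $\sum_M1/M=1$, unrolling \eqref{eq:wealth} and using \eqref{eq:gamma} yields
\begin{equation}\label{eq:unroll}
W_t=a\sum_{s\le t}\delta^{t-s}\gamma_s+\sum_{s<t}\delta^{t-s}(ag_s^+-g_s^-)\le a(1+\delta G_{t-1})\le a(1+G_t).
\end{equation}
No account stakes more than half its wealth.
So all wealths are positive and $W_T+ag_T^+-g_T^-\ge0$.
With the identity in \eqref{eq:unroll}, this bounds the forfeited stakes:
\[
\sum_{t\le T}w_tg_t^-\le a(1+G_T).
\]
For the confirmed stakes,
\[
g_t^+\le\gamma_t\sum_MM\one\{E_t\ge M\}W_t^M\le\gamma_tE_tW_t\le a\gamma_tE_t(1+G_t).
\]
Moreover $w_t(1+G_t)/(1+G_T)\le\min\{1,2mw_t\}$, because $w_tG_t\le G_T$ and $1+G_t\le2m$.
Combining these bounds with \eqref{eq:audit} and \eqref{eq:gamma} gives
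\begin{equation}\label{eq:fractional}
\E\Big[\frac{\sum_{t\le T}w_tg_t\one\{t\notin A\}}{1+G_T}\Big]\le2a .
\end{equation}

\paragraph{The coins.}
The stakes do not depend on the coins.
Condition on $(X,Z,A)$, so that the $R_t$ are independent with means $g_t$.
Then $\E[R_t/(\wt\rej\vee1)]=g_t\,\E[1/(Y\vee1)]$, where $Y=w_t+\sum_{s\le T,\,s\ne t}w_sR_s$.
This is a sum of independent variables in $[0,1]$, with mean $\mu\ge G_T$.
Using $u^y\le1-y(1-u)$ for $u,y\in[0,1]$, we find
\[
\E\frac1{Y\vee1}\le\E\frac2{1+Y}=2\int_0^1\E u^Y\,du\le2\,\frac{1-e^{-\mu}}\mu\le\frac3{1+\mu}\le\frac3{1+G_T}.
\]
The third inequality follows from $1-e^{-\mu}\le\min\{1,2\mu/(2+\mu)\}$.
Multiply by $w_tg_t$, sum over $t\notin A$ and apply \eqref{eq:fractional}.
This gives $\fdr_\delta(T)\le6a=\alpha$.\qed

\subsection{Proofs of Proposition~\ref{prop:recovery} and Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
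If $g_t<1$ the bids are not rescaled.
So \eqref{eq:wealth} shows that $W_{t+1}^M/W_t^M$ is at least $\delta(1+ax_t^M)$ at a missed time, at least $\delta(1-x_t^M)$ at a lost time, and at least $\delta$ at any other time.
Also $W_{t_0}^M\ge a\gamma_{t_0}/M$, and $W_{T+1}^M\le a(1+G_T)\le2an$ by \eqref{eq:unroll}.
Take logarithms and sum over $t$, using $\log(1+ax)\ge ax/2$ and $\log(1-x)\ge-2x$ for $x\in[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $M$ be the largest power of two not exceeding $4^{-d}\lambda^4/\pi$.
Then $1/M=o(\pi)$, and by hypothesis $\eta:=Q\{\min(F_0,E_0)<M\}\to0$.

Call an anomaly $t$ \emph{faint} if $\min(F_t,E_t)<M$, and \emph{blocked} if $F_s\ge M$ for some $s\in[t-d,t-1]$.
Separate the case in which another anomaly lies in $t+N$, or in $[t-2d,t-1]$ respectively, and apply Markov's inequality to the clean scores.
This gives
\[
\Prob\{t\text{ is faint}\}\le\pi(2d\pi+\eta),\qquad\Prob\{t\text{ is blocked}\}\le\pi(2d\pi+d/M).
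\]
Both are $o(\pi)$.
If $t$ is lost, then every anomaly $s\in[t-d,t]$ is faint: we have $F_s<M$ if $s<t$, and $E_s<M$ if $s=t$.
If there is no such anomaly, then $F_t(X)\ge M$.
Hence
\[
\Prob\{t\text{ is lost}\}\le(d+1)\pi(2d\pi+\eta)+1/M=o(\pi).
\]

Fix $\zeta\in(0,1/2)$ and let $t_0$ be the smallest integer that is at least $\max\{\zeta T,\,T-n/\zeta\}$.
The weights increase with $t$, so by \eqref{eq:old},
\[
\sum_{t<t_0}w_t\le\zeta n+ne^{-1/(2\zeta)}\le3\zeta n .
\]
In the rest of the proof, constants may depend on $\zeta$, $\alpha$ and $d$.
The window $[t_0,T]$ has length $O(n)$, and $m\ge n$, so $(T-t_0+1)\log(1/\delta)=O(1)$.
On this window $1\le x_t^M/x_T^M\le\gamma_{t_0}/\gamma_T=O(1)$.
By \eqref{eq:memory}, $1/\gamma_T=O(n\lambda^2)$.
Thus $1/x_T^M=O(1+n\pi/\lambda^2)$ and $\log(2Mn/\gamma_{t_0})=O(\lambda)$.
Proposition~\ref{prop:recovery} now gives
\[
\E\,\#\{\text{missed}\}=O\big(\E\,\#\{\text{lost}\}+\lambda+n\pi/\lambda\big)=o(n\pi).
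\]
An anomaly in the window with $g_t<1$ is faint, blocked or missed.
Hence $1-\rec\le3\zeta+o(1)$, and $\zeta$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first record some simple facts.
If $\varphi\in[0,1]$ depends only on the coordinates $D\cup\{0\}$, then for any $M>0$,
\begin{equation}\label{eq:change}
\E_Q\varphi\le Q\{\Lambda_D>M\}+M\,\E_P\varphi,\qquad Q\{\Lambda_D\le M\}\le M .
\end{equation}
In the planted stream $\wt A$ has mean $n\pi$ and variance at most $n\pi$, so
\begin{equation}\label{eq:lln}
\wt A/(n\pi)\to1\quad\text{in }L^1 .
\end{equation}
When $\wt\rej>\lambda n\pi$, the false discovery proportion is at least $1-\wt A/(\lambda n\pi)$.
So a valid rule satisfies, on the planted stream,
\begin{equation}\label{eq:many}
\Prob\{\wt\rej>\lambda n\pi\}\le\alpha+1/\lambda .
\end{equation}
The following lemma will be used to check admissibility.

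\begin{lemma}\label{lem:cluster}
Let $C_1,\dots,C_T$ be independent random finite subsets of $\Z$.
Suppose that $\sum_t\E[\one\{u\in C_t\}/\eps(C_t)]\le1$ for every $u\in\Z$.
Then $\Prob\{B\subset\bigcup_tC_t\}\le\eps(B)$ for every finite $B$.
\end{lemma}
\begin{proof}
Use induction on $|B|$, the empty case being trivial.
For any $u\in B$,
\[
\Prob\Big\{B\subset\bigcup_tC_t\Big\}\le\sum_t\sum_{C\ni u}\Prob\{C_t=C\}\,\Prob\Big\{B\setminus C\subset\bigcup_{s\ne t}C_s\Big\}\le\sum_t\sum_{C\ni u}\Prob\{C_t=C\}\,\eps(B\setminus C).
\]
Finally $\eps(B\setminus C)\,\eps(C)\le\eps(B\cup C)\le\eps(B)$.
\end{proof}

\paragraph{Bound \eqref{eq:lower1}, and bound \eqref{eq:lower2} for $S=\emptyset$.}
Take $D=\past$ in the first case and $D=\Z\setminus\{0\}$ in the second, and let $M=\lambda^{-4}/\pi$.
Define $R_t'=R_t\one\{\sum_{s\le t}w_sR_s\le\lambda n\pi\}$, so that $\sum_tw_tR_t'\le\lambda n\pi$.
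By \eqref{eq:lln} and \eqref{eq:many}, replacing $R$ by $R'$ lowers the recall by at most $\alpha+o(1)$.

Let $\varphi_t(y)$ be the probability that $R_t'=1$ if we shift the path $y$ by $t$, plant anomalies at the times other than $t$, and run the rule.
It depends only on the coordinates $D\cup\{0\}$.
We have $\E[R_t'\one\{t\in A\}]=\pi\E_Q\varphi_t$ and $\E R_t'\ge(1-\pi)\E_P\varphi_t$.
By \eqref{eq:change}, the recall of $R'$ is at most
\[
Q\{\Lambda_D>M\}+\frac{M\lambda\pi}{1-\pi}=Q\{\Lambda_D>M\}+o(1).
\]
This proves both claims.

\medskip
Now let $S$ be nonempty.
Put
\[
\Lambda=\Lambda_{S^c},\qquad M=\frac{\eps(S)}{\pi\lambda^4},\qquad q=\frac{\eps(S)}{\lambda^2},\qquad\text{so that}\quad\frac\pi q=\frac1{M\lambda^2}.
\]
If $M<\lambda^{-1/2}$ then $Q\{\Lambda>M\}\ge1-\lambda^{-1/2}$ by \eqref{eq:change}, and there is nothing to prove.
So assume $M\ge\lambda^{-1/2}$.
Also $M\le1/\pi\le n$ for large $n$.

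\paragraph{Step 1: a decomposition.}
Let $\rho(X_{S^c})$ be the conditional maximal correlation of $X_0$ and $X_S$, and fix $\rho_0\in(0,1)$.
Let $X\sim P$, and obtain $Y\sim Q$ by applying $K$ to coordinate $0$.
Define
\[
\mathcal H=\{\Lambda(Y)\le M,\ \rho(Y_{S^c})\le\rho_0\},\qquad\eta=1-\Prob(\mathcal H).
\]
Let $Q_0=\Prob\{Y\in\cdot\,,\mathcal H\}$ and $\ell=\Lambda\one\{\Lambda\le M,\ \rho\le\rho_0\}$.
The measures $Q_0$ and $\ell P$ have the same marginal on $\Z\setminus S$.
Write $\Prob\{X\in\cdot\,,\mathcal H\}=hP$, where $0\le h\le1$.
Since $X$ and $Y$ agree on $S^c$, the measures $hP$, $Q_0$ and $\ell P$ have the same marginal on $S^c$.
Therefore $f=\ell-h$ vanishes where $\rho>\rho_0$ and satisfies
\[
\E_P[f\mid X_{S^c}]=0,\qquad\|f\|_\infty\le M\vee1,\qquad\|f\|_1\le2,
\]
with norms taken under $P$.

Let $\Pi_0$ and $\Pi_S$ be conditional expectation under $P$ given all coordinates outside $\{0\}$ and outside $S$, respectively.
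Put $f_j=(\Pi_S\Pi_0)^jf$.
Each $f_j$ vanishes where $\rho>\rho_0$ and has mean zero given $X_{S^c}$.
Given $X_{S^c}$, the function $\Pi_0f_j$ is a centered function of $X_S$, and $\Pi_S$ takes its conditional expectation given $X_0$.
The definition of maximal correlation thus gives $\|f_{j+1}\|_2\le\rho_0\|f_j\|_2$, as in the analysis of the Gibbs sampler~\cite{liu}.
With $J=\lceil5\lambda/\log(1/\rho_0)\rceil$ we obtain $\|f_J\|_1\le n^{-4}$.
By telescoping,
\begin{equation}\label{eq:decomp}
f=u_0+u_S+f_J,\qquad u_0=\sum_{j=0}^{J-1}(I-\Pi_0)f_j,\qquad u_S=\sum_{j=0}^{J-1}(I-\Pi_S)\Pi_0f_j .
\end{equation}
Here $\Pi_0u_0=\Pi_Su_S=0$.
Conditional expectations are contractions, so for $u\in\{u_0,u_S\}$ and large $n$,
\begin{equation}\label{eq:ubounds}
\|u\|_1\le4J,\qquad\frac\pi q\|u\|_\infty\le\frac{2J(M\vee1)}{M\lambda^2}\le2J\lambda^{-3/2}\le1 .
\end{equation}

\paragraph{Step 2: imitating the planting at one time.}
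We describe a random map that takes $X\sim P$ and returns a path together with a flag in $\{0,1\}$.
(Perturbations designed to preserve a law also appear in~\cite{smirnov}, for independent samples.)
Draw a label independently of $X$.
It equals $1$, $2$ or $3$ with probability $q$ each, $4$ with probability $\pi$, and $0$ otherwise.
The output is $(X,0)$ unless the map \emph{acts}, which it does as follows.
\begin{description}
\item[Label 1.] With probability $(\pi/q)\ell(X)\le1$, redraw the coordinates in $S$ from their conditional law under $Q$ given the others, and set the flag to $1$.
\item[Label 2.] With probability $(\pi/q)u_S^-(X)$, redraw the coordinates in $S$. The new values have density proportional to $u_S^+$ with respect to their conditional law under $P$ given the others.
\item[Label 3.] Do the same with coordinate $0$ and $u_0$.
\item[Label 4.] Draw $Y$ from $X$ as in Step 1. If $\mathcal H$ fails, output $(Y,1)$.
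\end{description}
Here $u^\pm$ are the positive and negative parts, and the probabilities are at most one by \eqref{eq:ubounds}.
Write $[i]$ for the point mass at flag $i$.
Since $\Pi_Su_S^+=\Pi_Su_S^-$ and $\Pi_0u_0^+=\Pi_0u_0^-$, the four labels change the output law from $P\otimes[0]$ by $\pi$ times
\[
Q_0\otimes[1]-\ell P\otimes[0],\qquad u_SP\otimes[0],\qquad u_0P\otimes[0],\qquad(Q-Q_0)\otimes[1]-(1-h)P\otimes[0],
\]
respectively.
By \eqref{eq:decomp}, the output law is $\nu-\pi f_JP\otimes[0]$, where
\[
\nu=(1-\pi)P\otimes[0]+\pi Q\otimes[1]
\]
is the law produced by planting at time $0$ with probability $\pi$.
By maximal coupling we may append a \emph{correction}, which alters the output with probability at most $n^{-4}$ and makes its law exactly $\nu$.
The map acts with probability at most $(4J+2)\pi$.
It acts with label $4$ with probability $\pi\eta$.

\paragraph{Step 3: imitating the planting at all times.}
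Represent the planting by i.i.d.\ variables $\omega_t$, independent of $X$.
Each $\omega_t$ contains the indicator $\theta_t$ that $t$ is anomalous and the randomness used by $K$.
Let $\Psi_t(x,\omega_{1:t})$ be the path $x$ after planting at times $1,\dots,t$; this map works coordinate by coordinate.
Let $\nu_t$ be the law of $(\Psi_t(X,\omega_{1:t}),\theta_{1:t})$.

Starting from $Z^0=X$, we construct $(Z^t,\Theta_{1:t})\sim\nu_t$ for $t=1,\dots,T$.
At step $t$, draw $(X',\omega_{1:t-1}')$ from the conditional law, in the planted model, of $(X,\omega_{1:t-1})$ given that
\[
(\Psi_{t-1}(X,\omega_{1:t-1}),\theta_{1:t-1})=(Z^{t-1},\Theta_{1:t-1}).
\]
The right side has law $\nu_{t-1}$.
Hence $X'\sim P$ is independent of $\omega_{1:t-1}'$, which has the law of $\omega_{1:t-1}$.
Moreover $Z^{t-1}=\Psi_{t-1}(X',\omega_{1:t-1}')$, and the indicators in $\omega_{1:t-1}'$ are $\Theta_{1:t-1}$.
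Apply the corrected map of Step 2, shifted to time $t$, to $X'$, using a fresh label $L_t$ and fresh randomness.
Call its output $(X'',\Theta_t)$, and set $Z^t=\Psi_{t-1}(X'',\omega_{1:t-1}')$.
The output is independent of $\omega_{1:t-1}'$, so $(Z^t,\Theta_{1:t})\sim\nu_t$.
Furthermore, $Z^t$ differs from $Z^{t-1}$ only at coordinates where $X''$ differs from $X'$.

For $t<T-n^2$ we use ordinary planting in place of the map of Step 2, and record a planted anomaly as label $4$.
This needs no correction.
So the event $\mathcal C$ that some correction alters an output has probability at most $2n^{-2}$.

Define $Z^\circ=Z^T$ outside $\mathcal C$ and $Z^\circ=X$ on $\mathcal C$.
Let $A^\circ=\{t:Z_t^\circ\ne X_t\}$.
Then $A^\circ\subset\bigcup_tC_t$, where $C_t=t+S$ if $L_t\in\{1,2\}$, $C_t=\{t\}$ if $L_t\in\{3,4\}$, and $C_t=\emptyset$ otherwise.
The labels are independent of each other and of $X$.
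Since $\eps(S)\le\eps(\{0\})$, for every $u$ and large $n$,
\[
\sum_t\E\frac{\one\{u\in C_t\}}{\eps(C_t)}\le\frac{2|S|q}{\eps(S)}+\frac{q+\pi}{\eps(\{0\})}\le\frac{2|S|+1}{\lambda^2}+\frac12\le1 .
\]
By Lemma~\ref{lem:cluster}, the stream $(X,Z^\circ,A^\circ)$ is admissible.

\paragraph{Step 4: the overlap of the two explanations.}
Let $A=\{t\le T:\Theta_t=1\}$.
Up to time $T$, the pair $(Z^T,A)$ has exactly the planted law.
Suppose that $t\ge T-n^2$ and $t\in A\cap A^\circ$.
Then $\mathcal C$ did not occur, and step $t$ acted with label $4$ or label $1$.
The first case has probability at most $\pi\eta$.

In the second case step $t$ left coordinate $t$ unchanged.
So some step $s$ with $t\in s+S$ acted with label $1$ or $2$.
Fix such an $s$.
The earlier of the steps $s$ and $t$ acts with probability at most $(4J+2)\pi$.
The label of the later step is independent of that event, and lies in $\{1,2\}$ with probability at most $2q$.
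Since $Jq=O(1/\lambda)$,
\[
\Prob\{t\in A\cap A^\circ\}\le\pi\eta+2|S|(4J+2)q\pi=\pi(\eta+o(1)).
\]
The times $t<T-n^2$ have total weight $o(n)$ by \eqref{eq:old}, and each lies in $A$ with probability $\pi$.
Hence
\begin{equation}\label{eq:overlap}
\E\wt{A\cap A^\circ}\le(\eta+o(1))\,n\pi .
\end{equation}

\paragraph{Step 5: conclusion.}
Run the rule on $Z^T$, and let $x=\wt{(\rej\cap A)\setminus A^\circ}$ and $y=\wt{\rej\setminus A}$.
Validity on the planted stream gives $\E[y/(\wt\rej\vee1)]\le\alpha$.
Validity on $Z^\circ$, which equals $Z^T$ outside $\mathcal C$, gives $\E[x/(\wt\rej\vee1)]\le\alpha+2n^{-2}$.
Since $x\le\wt A$ and $\wt\rej\le\wt A+y$,
\[
\frac x{\wt A\vee1}\le\frac{x+y}{(\wt A\vee1)+y}\le\frac{x+y}{\wt\rej\vee1}.
\]
With \eqref{eq:lln} this shows that $\E x\le(2\alpha+o(1))n\pi$.
Now $\wt{\rej\cap A}\le x+\wt{A\cap A^\circ}$, so \eqref{eq:overlap} gives
\[
\rec\le2\alpha+\eta+o(1)\le2\alpha+Q\{\Lambda>M\}+P\{\rho>\rho_0\}+o(1).
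\]
The term $P\{\rho>\rho_0\}$ does not depend on $n$, and by nondegeneracy it tends to zero as $\rho_0\uparrow1$.
This proves \eqref{eq:lower2}.\qed

\subsection{Proofs of Corollary~\ref{cor:markov} and Proposition~\ref{prop:twostep}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
The coordinates in $D$ have the same law under $P$ and $Q$.
So $\Lambda_D$ only compares the conditional law of $X_0$ given $X_D$ with its image under $K$.
If $|S|\le k$, then $N\setminus S$ contains $L$ consecutive integers on each side of $0$.
By the Markov property, the conditional laws of $X_0$ given $X_{N\setminus S}$ and given $X_{S^c}$ coincide.
Thus $\Lambda_{N\setminus S}=\Lambda_{S^c}$, and likewise $\Lambda_{\{-d,\dots,-1\}}=\Lambda_\past$.
If $|S|>k$, then $Q\{\Lambda_{N\setminus S}<\lambda^4\eps(S)/\pi\}\to0$ by \eqref{eq:change}.
The first claim now follows from Theorems~\ref{thm:valid} and~\ref{thm:power}.

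For the converse, Theorem~\ref{thm:lower} shows that each of the finitely many conditions in $V(-4)$ has probability at least $1-2\alpha-o(1)$, for every $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twostep}]
Let $D=\past\setminus S$, $M=\lambda^{-4}\eps(S)/\pi$ and $u=\lambda^2\pi$.
Fix $t$ and consider the following stream.
With probability $\eps(S)/2$, independently of $X$, redraw the coordinates in $t+S$ from their conditional law given those in $t+(D\cup\{0\})$, computed under $Q$ shifted to $t$.
Then plant anomalies at times $1,\dots,t-1$.
This stream is admissible by Lemma~\ref{lem:cluster}, and $t$ is normal in it.

Let $\varphi$ be the probability that $p_t\le u$, given that the redraw takes place and given the initial values at $t+(D\cup\{0\})$.
Validity of $p_t$ implies $\E_P\varphi\le2u/\eps(S)$.
The redraw preserves the law $Q$ of the past and present, so in the planted stream $\Prob\{p_t\le u\mid t\in A\}=\E_Q\varphi$.
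By \eqref{eq:change}, this is at most $Q\{\Lambda_D>M\}+2/\lambda^2$.

When $\wt\rej\le\lambda n\pi$, condition \eqref{eq:lordtype} gives $\sum_tw_t\one\{\alpha_t>u\}\le C(\lambda n\pi+1)/u=o(n)$.
By \eqref{eq:many}, it follows that $\sum_tw_t\Prob\{\alpha_t>u\}\le(\alpha+o(1))n$.
A rejection at $t$ requires $p_t\le u$ or $\alpha_t>u$, and $\alpha_t$ is independent of $\{t\in A\}$.
Adding the two contributions proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Condition \eqref{eq:regime} holds for large $n$.
Put $s=\sqrt{2\log(1/\pi)}=\sqrt{2\beta\lambda}$.
The lower bound on the spectral density gives $v(D)>0$ for all $D$.
Under $Q$, the standardized residual $z$ of coordinate $0$ given the coordinates $D$ has law $\mathcal N(\mu,1)$, where $\mu=b/\sqrt{v(D)}$.
The two-sided $p$-value is at most $e^{-z^2/2}$, and \eqref{eq:calibrator} is decreasing in $p$.
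Therefore
\[
e_0^D\ge\frac{2e^{z^2/2}}{(2+z^2/2)^2},\qquad\Lambda_D=e^{\mu z-\mu^2/2}\le e^{z^2/2}.
\]
Fix $D$ and $c\in(0,1]$.
For large $n$, $|z|\ge s\sqrt c+1$ implies $e_0^D\ge\lambda^4\pi^{-c}$, and $|z|\le s\sqrt c-1$ implies $\Lambda_D\le\lambda^{-4}\pi^{-c}$.
Consequently
\begin{align}
b-s\sqrt{c\,v(D)}\to+\infty&\quad\Longrightarrow\quad Q\{e_0^D\ge\lambda^4\pi^{-c}\}\to1,\label{eq:gausshigh}\\
b-s\sqrt{c\,v(D)}\to-\infty&\quad\Longrightarrow\quad Q\{\Lambda_D>\lambda^{-4}\pi^{-c}\}\to0.\label{eq:gausslow}
\end{align}
Note that $\eps(S)/\pi=\pi^{-c}$ with $c=1-|S|/\kappa$.

\paragraph{Part (ii).}
We have $\limsup b^2/s^2<r^*$.
So this limit is smaller either than $v(\past)$ or than $(1-|S|/\kappa)v(S^c)$ for some finite $S$.
Apply \eqref{eq:gausslow} and Theorem~\ref{thm:lower}.

\paragraph{Part (i) for $\kappa<\infty$.}
Write $N_d$ for $N$.
As $d\to\infty$, $v(\{-d,\dots,-1\})\to\sigma^2$.
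We claim that also, for each $k$,
\[
\limsup_{d\to\infty}\ \max_{S\subset N_d,\ |S|\le k}v(N_d\setminus S)\le\tau_k^2 .
\]
Take maximizers $S_d$ along a subsequence that attains the upper limit.
Pass to a further subsequence along which $S_d\cap N_j$ is eventually constant for every $j$, say equal to $S\cap N_j$; then $|S|\le k$.
Eventually $v(N_d\setminus S_d)\le v(N_j\setminus S)$, and the right side tends to $v(S^c)\le\tau_k^2$ as $j\to\infty$.
This proves the claim.

There are finitely many $k<\kappa$.
So for every large enough $d$, \eqref{eq:gausshigh} verifies the hypothesis of Theorem~\ref{thm:power} for $F_0$ and for all $S\subset N$ with $|S|<\kappa$.
If $|S|\ge\kappa$ the required threshold is at most $\lambda^4$, and \eqref{eq:gausshigh} applies with a small $c>0$.

\paragraph{The case $\kappa=\infty$.}
The spectral density is bounded below, so the projection of the centered $X_0$ on the centered $\{X_j:|j|>k\}$ has variance $O(\sum_{|j|>k}\mathrm{Cov}(X_0,X_j)^2)$.
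The spectral density is bounded above, so the covariances are square summable and this tends to zero.
Hence $r^*=\sup_k\tau_k^2=\Var(X_0)$.
Since $v(D)\le\Var(X_0)$ for all $D$, part (i) follows from \eqref{eq:gausshigh} and Theorem~\ref{thm:power} for every $d$.

\paragraph{Autoregressions.}
Let $d=\lceil\kappa\rceil L$.
As in the proof of Corollary~\ref{cor:markov}, $v(\{-d,\dots,-1\})=\sigma^2$, and $v(N\setminus S)=v(S^c)$ whenever $|S|<\kappa$.
So $r^*$ is the maximum of finitely many numbers $c\,v(D)$, and the same numbers enter Theorems~\ref{thm:power} and~\ref{thm:lower}.
If $b-b^*\to+\infty$, apply \eqref{eq:gausshigh} to each of them, and treat $|S|\ge\kappa$ as before.
If $b-b^*\to-\infty$, apply \eqref{eq:gausslow} to the largest.\qed

\end{document}
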